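# DECAF: Sparsifying the Gallai Graph without Listing Triangles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gallai graph of a network has a vertex for each tie and an edge for each open wedge. It encodes the constraints of Strong Triadic Closure, and its spectrum governs the ESPRESSO model of tie strength. A network with $m$ ties can have $\Theta(m^2)$ open wedges, and one exact multiplication by the Gallai adjacency matrix already counts its triangles. We ask how much of the Gallai graph can be learned without paying for wedges or triangles. We show that a $(1\pm\varepsilon)$ spectral sparsifier of it can be computed in time $\widetilde O(m/\varepsilon^2)$, on every network. Our algorithm, DECAF, rests on an identity for the Gallai Laplacian in which all triangles cancel, and on a matrix concentration bound for simple tabulation hashing. It also yields every ESPRESSO probability in near-linear time when the regularization exceeds the Gershgorin bound by a constant factor. In contrast, approximating the exact convexity threshold, or the probabilities throughout the convex regime, is at least as hard as triangle detection.

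## 1 Introduction

Strong Triadic Closure (STC) infers tie strength from topology through one rule: the two ties of an open wedge should not both be strong [20]. These conflicts form the *Gallai graph* $\Gamma$ of the network [7]. Oettershagen and Sarpe [16] recently treated $\Gamma$ as a linear operator. In their ESPRESSO model, its adjacency matrix gives the pressure on each tie, and its least eigenvalue determines when the objective is convex.

The obstacle is the size of $\Gamma$. One network in [16] has 56 million ties, 4.9 billion triangles and 33 billion open wedges. The algorithms of [16] therefore either list the triangles, or estimate each matrix-vector product afresh, with additive error.

For an explicit graph, the standard remedy is a *spectral sparsifier*: a sparse reweighted subgraph that preserves the Laplacian quadratic form, and hence all cuts, within a factor $1\pm\varepsilon$ [21]. This suggests a question that, to our knowledge, has not been studied.

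> *Can the Gallai graph be sparsified in time near-linear in the size of the network?*

Known methods fall short by polynomial factors. Building $\Gamma$ and then sparsifying it takes $\Omega(m^2)$ time in the worst case. Exact products with its adjacency matrix count triangles. The classical bounds for that task are $O(m\zeta)$, where $\zeta$ is the degeneracy [5], and $O(m^{1.41})$ [4]. In near-linear time, one can obtain the *components* of $\Gamma$ from the modular decomposition [7, 15], and its approximate *degrees* by sketching neighborhoods [3]. These give only the kernel and the diagonal of the Laplacian. Motif cut sparsifiers [9] solve a different problem: they preserve cuts of the node set, and the algorithms in [9] enumerate motifs or multiply matrices.

We answer the question positively. We write the incidence matrix of $\Gamma$ in a form whose rows vanish on triangles. Certain linear sketches of this matrix can then be computed directly from adjacency lists.

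To decode the sketches we use the framework of graph sketching [2]. The chain of regularized Laplacians is from [8, 14], and the random grid in the resistance metric is due to Kapralov, Nouri, Sidford and Tardos [10]. These algorithms process every edge of the graph being sparsified, so we cannot run them on $\Gamma$. Our sketches must instead sample wedges by *simple tabulation hashing*, which is not even 4-wise independent. Scalar concentration for this scheme is known [18], but the general results on sparsification under constant independence lose a polynomial factor [6]. We prove the matrix bound that is needed.

**Our contributions are:**

1. We give a triangle-cancelling identity for the Gallai Laplacian (Lemma 1) and a matrix concentration bound for simple tabulation (Lemma 3).
2. We design DECAF, which spectrally sparsifies $\Gamma$ in time $\widetilde O(m/\varepsilon^2)$, regardless of degrees, degeneracy and triangle count (Theorem 3.1).
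3. We compute ESPRESSO probabilities in near-linear time, with a guarantee on each tie, above the Gershgorin bound (Theorem 3.2).
4. We reduce triangle detection to approximating the convexity threshold, and to solving ESPRESSO in the full convex regime (Theorem 3.3).

## 2 Preliminaries

Let $G=(V,E)$ be a simple graph with $n$ nodes, none of them isolated, $m\ge2$ ties, and adjacency matrix $A$. A *wedge* is a pair of distinct ties $\{uv,vz\}$ with $uz\notin E$; its *center* is $v$. Let $\mathcal W$ be the set of wedges, $\mathcal W_e$ the set of wedges containing $e$, and $W_{\max}=\max_e|\mathcal W_e|$. The Gallai graph is $\Gamma=(E,\mathcal W)$. It has adjacency matrix $M$, degree matrix $D$, and Laplacian $\mathcal L=D-M$, so
$$x^\top\mathcal Lx=\sum_{\{e,e'\}\in\mathcal W}(x_e-x_{e'})^2 .$$
For a weighted set of wedges we write $\widetilde M$, $\widetilde D$ and $\widetilde{\mathcal L}$. The vector $\mathbf 1_{uv}\in\mathbb R^E$ is the indicator of the tie $uv$, and is zero if $uv\notin E$.

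For $\alpha,\lambda,\gamma>0$, the ESPRESSO objective on $(0,1)^E$ is
$$F(p)=\alpha\sum_e(1-p_e)+\frac\lambda2\,p^\top Mp+\gamma\sum_e\big[p_e\log p_e+(1-p_e)\log(1-p_e)\big].$$
Let $\xi_-=-\lambda_{\min}(M)$ and $\gamma_c=\lambda\xi_-/4$. Gershgorin's theorem gives $\xi_-\le W_{\max}$. By [16], $F$ is convex iff $\gamma\ge\gamma_c$. For $\gamma>\gamma_c$ it is strictly convex, and its minimizer $p^*$ is the unique solution of
$$p_e=\sigma\big((\alpha-\lambda(Mp)_e)/\gamma\big)\quad(e\in E),\qquad\sigma(x)=1/(1+e^{-x}).\tag{1}$$

We set $\ell=\lceil\log_2(2m)\rceil$, and $\widetilde O$ hides powers of $\ell$. *With high probability* (w.h.p.) means with probability at least $1-m^{-c}$ for any prescribed constant $c$; hidden constants may depend on $c$. Arithmetic operations have unit cost, and $\|\cdot\|$ is the Euclidean or operator norm.

## 3 The DECAF sparsifier

We first state the main result.

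**Theorem 3.1.** *Given $G$ and $\varepsilon\in(0,1)$, DECAF runs in time $\widetilde O(m/\varepsilon^2)$ and outputs a set of wedges with positive weights such that:*

*(i) w.h.p., the set has size $O(m\varepsilon^{-2}\log^4m)$ and*
$$(1-\varepsilon)\mathcal L\preceq\widetilde{\mathcal L}\preceq(1+\varepsilon)\mathcal L;$$

*(ii) for each fixed $p\in[0,1]^E$, which the algorithm need not know, w.h.p. every tie $e$ satisfies $|(\widetilde Mp)_e-(Mp)_e|\le\varepsilon|\mathcal W_e|$.*

The proof is in Appendix A.4.

**Why local methods fail.** Sampling a few wedges at each tie does not give (i). Let $H$ consist of two equal cliques joined by a bridge, and let $G$ be the complement of $H$ together with a universal node. The ties at that node form a component of $\Gamma$ isomorphic to $H$. Every sparsifier must keep the bridge, and uniform sampling needs $\Omega(\sqrt m)$ samples per tie to find it. Sparsifying the wedges of each center separately would detect triangles (Remark 1).

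### 3.1 Laplacian properties

For an ordered triple $t=(u,v,z)\in V^3$, define
$$b_t=(A_{uz}-A_{vz})\,\mathbf 1_{uv}+(A_{vu}-A_{zu})\,\mathbf 1_{vz}+(A_{zv}-A_{uv})\,\mathbf 1_{zu}.\tag{2}$$

**Lemma 1.** *If the nodes of $t$ span a wedge $\{e,e'\}$, then $b_t=\pm(\mathbf 1_e-\mathbf 1_{e'})$. Otherwise $b_t=0$. Hence $\sum_{t\in V^3}b_tb_t^\top=6\mathcal L$.*

The usual test for a wedge at the tie $uv$ involves the product $A_{uz}A_{vz}$, and summing it over $z$ intersects two neighborhoods. Equation (2) involves only the difference $A_{uz}-A_{vz}$. Summing that over $z$ needs one aggregate for each endpoint.

**Lemma 2.** *Let $\mathbb H$ be an abelian group with constant-time addition and comparison, and let $a\in\mathbb H$. Given $h_1,h_2,h_3:V\to\mathbb H$ and $f_1,f_2,f_3:V\to\{-1,0,1\}$, the vector*
$$\sum_{(u,v,z):\ h_1(u)+h_2(v)+h_3(z)=a}f_1(u)f_2(v)f_3(z)\,b_{(u,v,z)}$$
*can be computed in time $O(m\log m)$.*

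The proofs are in Appendix A.2.

### 3.2 Randomized wedge sampling

Lemma 2 dictates how we may sample. A *$k$-sample* is a set
$$S=\{(u,v,z)\in V^3:\ h_1(u)+h_2(v)+h_3(z)=0\},$$
where $h_1,h_2,h_3:V\to\mathbb Z_k$ are independent, uniformly random functions. Each triple lies in $S$ with probability $1/k$, but these $n^3$ events are determined by only $3n$ random values. The next lemma shows that the dependence costs only logarithmic factors.

**Lemma 3.** *Let $(Y_t)_{t\in V^3}$ be positive semidefinite matrices of order at most $m$ with $\|\sum_tY_t\|\le\beta$.*

*(i) Let $k\le m^{O(1)}$, and suppose that $k\|Y_t\|\le\beta$ for all $t$. Then w.h.p. a $k$-sample $S$ satisfies $\|k\sum_{t\in S}Y_t\|\le O(\ell^3)\,\beta$.*

*(ii) Let $T_0,\dots,T_J\subseteq V^3$ be disjoint, with $J=O(\ell)$. Suppose that $2^j\|Y_t\|\le\beta$ for $t\in T_j$, and that $Y_t=0$ outside these sets. Let $m^{-O(1)}\le\eta\le1$ and $R=\lceil C\ell^4/\eta^2\rceil$, for a large constant $C$. Draw independent $2^j$-samples $S_{j,r}$ for $0\le j\le J$ and $1\le r\le R$, and put*
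$$w_t=\frac{2^j}{R}\,|\{r:t\in S_{j,r}\}|\qquad(t\in T_j).$$
*Then w.h.p. $\|\sum_j\sum_{t\in T_j}(w_t-1)Y_t\|\le\eta\beta$.*

The proof is in Appendix A.3. Bounding one dependent sample and then averaging independent copies is also the strategy of Kyng and Song [13] for random spanning trees.

### 3.3 The algorithm

As in [21], we sample wedges in proportion to their effective resistance, which we estimate from a coarse approximation of $\mathcal L$.

**Guides and levels.** For $m^{-2}/2\le\mu\le2m$, a *$\mu$-guide* is an explicitly stored matrix $K$ with
$$\mathcal L+\mu I\preceq K\preceq6(\mathcal L+\mu I).\tag{3}$$
We require $K$ to be a positive multiple of $I$ plus the Laplacian of a weighted graph with $\widetilde O(m)$ edges. The multiple and the weights must lie between $m^{-O(1)}$ and $m^{O(1)}$.

Let $\rho(e,e')=(\mathbf 1_e-\mathbf 1_{e'})^\top K^{-1}(\mathbf 1_e-\mathbf 1_{e'})$. In time $\widetilde O(m)$ we can compute points $\phi(e)\in\mathbb R^q$, with $q=O(\ell)$, such that w.h.p.
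$$\rho(e,e')/2\le\|\phi(e)-\phi(e')\|^2\le\rho(e,e')\qquad\text{for all }e,e'\in E\tag{4}$$
(see Appendix A.1). A wedge $\{e,e'\}$ has *level* $j$ if $2^{-j-1}<\|\phi(e)-\phi(e')\|^2\le2^{-j}$. Let $T_j$ be the set of ordered triples that span a wedge of level $j$. All levels lie between $0$ and $J=\lfloor\log_2(36m)\rfloor$ (see Appendix A.4).

Both a sample $S$ and the set $T_j$ can be far too large to list. Their intersection can nevertheless be recovered from sketches.

**Lemma 4.** *Fix a guide $K$, points satisfying (4), and $0\le j\le J$. Given the functions that define a fresh $2^j$-sample $S$, we can list $S\cap T_j$ w.h.p. in time $\widetilde O(m)$.*

The proof is in Appendix A.4.

> **Algorithm 1: DECAF$(G,\varepsilon)$**
> 1. If $\varepsilon<1/m$, return all wedges with weight 1.
> 2. Set $\mu\gets2m$ and $K\gets4mI$.
> 3. While $\mu>m^{-2}$: set $\widetilde{\mathcal L}\gets\mathrm{Refine}(K,1/12)$, then $K\gets2(\widetilde{\mathcal L}+\mu I)$, then $\mu\gets\mu/2$.
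> 4. Return $\mathrm{Refine}(K,\varepsilon/12)$.
>
> **Refine$(K,\eta)$**
> 1. Compute $\phi$ and set $R\gets\lceil C\ell^4/\eta^2\rceil$.
> 2. For $j=0,\dots,J$ and $r=1,\dots,R$: draw a $2^j$-sample $S_{j,r}$ and list $S_{j,r}\cap T_j$. For each listed triple, add $2^j/(6R)$ to the weight of its wedge.
> 3. Return the weighted wedges.

**Consequences.** For $U\subseteq E$, let $\partial(U)$ count the wedges with exactly one tie in $U$. These are the terms of $F$ that couple $U$ to the remaining ties. Modular decomposition identifies the sets with $\partial(U)=0$, along which an STC instance splits exactly. The sparsifier measures the coupling across every split.

**Corollary 3.1.1.** *W.h.p., the output of DECAF preserves every cut $\partial(U)$ and every eigenvalue of $\mathcal L$ within a factor $1\pm\varepsilon$. For constant $\varepsilon$, a $(1+\varepsilon)$-approximate minimum cut of each nontrivial component of $\Gamma$ can be found in total time $\widetilde O(m)$. If $\widetilde F$ denotes $F$ with $\widetilde M$ in place of $M$, then for all $p,\alpha,\lambda,\gamma$,*
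$$|\widetilde F(p)-F(p)|\le\tfrac32\,\varepsilon\lambda\sum_e|\mathcal W_e|\,p_e^2 .$$

The proof is in Appendix A.5.

### 3.4 Connection with ESPRESSO

The only algorithm in [16] that avoids triangle enumeration is analyzed for $\gamma>\lambda(d_{\max}-1)/2$, where $d_{\max}$ is the maximum degree of $G$. On clustered networks this can far exceed the Gershgorin bound $\lambda W_{\max}/4$. For example, a clique minus a perfect matching has $W_{\max}=2$. The degree and pressure estimates in Theorem 3.1 let us approach the smaller bound.

**Theorem 3.2.** *Let $\varepsilon,\delta\in(0,1)$ and $\gamma\ge(1+\delta)\lambda W_{\max}/4$. In time $\widetilde O(m\,\varepsilon^{-2}\delta^{-3}\log(2/\varepsilon))$ we can compute $\hat p$ such that w.h.p. $|\hat p_e-p_e^*|\le\varepsilon$ for every tie $e$.*

The proof is in Appendix A.5.

### 3.5 Connection with triangle detection

One might hope to replace $W_{\max}$ by $\xi_-$ in Theorem 3.2, or at least to estimate $\xi_-$ with relative error. Both tasks detect triangles.

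**Theorem 3.3.**

*(i) For every integer $c\ge1$, triangle detection in a graph with $m$ edges reduces, in time $O(c^2m)$, to distinguishing $\xi_-\le2$ from $\xi_->2c$ in a network with $O(c^2m)$ ties.*

*(ii) Suppose that, whenever $\gamma\ge2\gamma_c$, an algorithm computes $p^*$ within $1/100$ in every coordinate, with probability at least $2/3$, in time $T(m)$ on networks with at most $m$ ties. Then triangles in graphs with $n$ nodes and maximum degree $d$ can be detected in randomized time $\widetilde O(nd+T(O(nd)))$.*

The proof is in Appendix A.6.

Triangle detection is conjectured to require time $m^{1+\Omega(1)}$ [1]. Under this conjecture, (i) excludes any $m^{o(1)}$-factor approximation of $\gamma_c$ in time $m^{1+o(1)}$. By (ii), a near-linear solver for the full convex regime would detect triangles in time $\widetilde O(n^{3/2})$ when $d=\sqrt n$. The bounds of [4, 5] are at least $n^2$ in that case.

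**Remark 1.** Two natural strengthenings of Theorem 3.1 would detect triangles in time $\widetilde O(n^2)$. Take a tripartite graph $G_0$ with parts $V_1,V_2,V_3$, and complement the subgraph on $V_2\cup V_3$ (compare [12]). A node of $V_1$ is now the center of a wedge iff it lies in a triangle of $G_0$. Separate sparsifiers for the centers would therefore reveal a triangle. Next, make $V_1$ a clique and let $p$ indicate the ties leaving $V_1$. Then $\frac12p^\top Mp$ is the number of triangles of $G_0$, so a relative approximation of $p^\top Mp$ would reveal one too.

## 4 Conclusion

The Laplacian of the Gallai graph can be approximated spectrally in time near-linear in the network, although no such bound is known for counting its edges exactly. The least eigenvalue of its adjacency matrix behaves differently: even a rough relative estimate detects triangles.

Our results are theoretical. The logarithmic factors are large, and we have not implemented DECAF. Future work includes reducing these factors and deciding whether the signless Laplacian $D+M$ can also be sparsified in near-linear time.

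## A Omitted theoretical results

### A.1 Technical preliminaries

**Matrix concentration.** Let $X_i$ be independent positive semidefinite matrices of order at most $m$, with $\|X_i\|\le B$ and $\|\sum_i\mathbb EX_i\|\le\nu$. The matrix Chernoff and Bernstein inequalities [23, Theorems 1.1 and 1.4] give
$$\Pr\Big[\big\|\textstyle\sum_iX_i\big\|>\theta B\Big]\le m\,2^{-\theta}\qquad\text{if }\nu\le B\text{ and }\theta\ge6,\tag{5}$$
$$\Pr\Big[\big\|\textstyle\sum_i(X_i-\mathbb EX_i)\big\|>\eta\nu\Big]\le2m\,e^{-\eta^2\nu/(3B)}\qquad\text{if }0<\eta\le1.\tag{6}$$
For (6), the variance is bounded using $X_i^2\preceq BX_i$.

**Linear systems [22].** Let $K$ be positive definite and diagonally dominant, of order $m$ and with $\widetilde O(m)$ nonzero entries. For any $\psi$, in time $\widetilde O(m\log(1/\tau))$ one can compute $x$ such that w.h.p. $\|x-K^{-1}\psi\|_K\le\tau\|K^{-1}\psi\|_K$. If $K\succeq\mu I$, this implies $\|x-K^{-1}\psi\|_\infty\le\tau\|\psi\|/\mu$. Thus, for a guide and a polynomially bounded $\psi$, any inverse-polynomial entrywise accuracy costs time $\widetilde O(m)$.

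**Resistance embedding [21, Theorem 2].** Consider a connected graph with $O(m)$ vertices, $\widetilde O(m)$ edges and polynomially bounded weight ratio. In time $\widetilde O(m)$, its vertices can be embedded in $\mathbb R^{O(\ell)}$ so that, w.h.p., squared distances approximate all effective resistances within any prescribed constant factor greater than one. A guide is the Laplacian of such a graph on $E$ plus a ground vertex, with the ground row and column deleted. Its effective resistances on $E$ are the values $\rho(e,e')$, and rescaling gives (4).

### A.2 Proofs for the Laplacian properties

**Proof of Lemma 1.** The expression (2) is invariant under cyclic shifts of $(u,v,z)$ and changes sign when $u$ and $v$ are swapped. It is therefore alternating, and it vanishes when two nodes coincide. For distinct nodes there are four cases, up to order.

- If they span no tie, all three indicator vectors are zero.
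- If they span only $uv$, the only nonzero indicator has coefficient $A_{uz}-A_{vz}=0$.
- If they span exactly $uv$ and $vz$, then $b_t=\mathbf 1_{vz}-\mathbf 1_{uv}$.
- If they span a triangle, all three coefficients are $1-1=0$.

Each wedge arises from six ordered triples, which gives the formula for $\mathcal L$. ∎

**Proof of Lemma 2.** For $x\in V$ and $c\in\mathbb H$, let
$$Q(x,c)=\sum_{z:\ xz\in E,\ h_3(z)=c}f_3(z).$$
At most $2m$ of these values are nonzero. We compute them by sorting the adjacency lists by $h_3$. The first term of (2) contributes
$$\sum_{(u,v):\ uv\in E}f_1(u)f_2(v)\,\big(Q(u,c_{uv})-Q(v,c_{uv})\big)\,\mathbf 1_{uv},\qquad c_{uv}=a-h_1(u)-h_2(v).$$
This takes $O(m)$ lookups. The other two terms are handled in the same way, with the three positions shifted cyclically. ∎

### A.3 Proof for randomized wedge sampling

**Proof of Lemma 3.** *(i)* We expose $h_1,h_2,h_3$ in turn. For $0\le i\le3$, a suffix $y\in V^{3-i}$ and $a\in\mathbb Z_k$, let
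$$X_i(y,a)=k\sum_{x\in V^i:\ h_1(x_1)+\dots+h_i(x_i)=a}Y_{(x,y)} .$$
The matrix to be bounded is $X_3(\varnothing,0)$. Fix $\theta\ge6$, and let $\mathcal E_i$ be the event that $\|X_i(y,a)\|\le\theta^i\beta$ for all $y$ and $a$. The event $\mathcal E_0$ holds because $k\|Y_t\|\le\beta$. For $i\ge1$,
$$X_i(y,a)=\sum_{v\in V}X_{i-1}\big((v,y),\,a-h_i(v)\big).$$

Condition on functions $h_1,\dots,h_{i-1}$ for which $\mathcal E_{i-1}$ holds. The summands are then independent, since each depends on a different value $h_i(v)$. They are positive semidefinite and have norm at most $B=\theta^{i-1}\beta$. Their expectations sum to $\sum_{x\in V^i}Y_{(x,y)}$, whose norm is at most $\beta\le B$.

By (5) and a union bound over $y$ and $a$, the event $\mathcal E_i$ fails with conditional probability at most $kn^2m\,2^{-\theta}$. Taking $\theta$ to be a large multiple of $\ell$ proves (i).

*(ii)* The matrices $Z_{j,r}=2^j\sum_{t\in T_j\cap S_{j,r}}Y_t$ are independent, and
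$$\sum_j\sum_{t\in T_j}(w_t-1)Y_t=\frac1R\sum_{j,r}(Z_{j,r}-\mathbb EZ_{j,r}).$$
By (i), for any constant $c$ there is $B=O(\ell^3)\beta$ such that $\|Z_{j,r}\|>B$ has probability at most $m^{-c}$. Let $Z'_{j,r}$ equal $Z_{j,r}$ when $\|Z_{j,r}\|\le B$, and zero otherwise. There are polynomially many pairs $(j,r)$, so w.h.p. $Z'_{j,r}=Z_{j,r}$ for all of them.

We always have $\|Z_{j,r}\|\le2^J\beta$. Hence, for large $c$,
$$\frac1R\sum_{j,r}\|\mathbb EZ_{j,r}-\mathbb EZ'_{j,r}\|\le(J+1)\,2^J\beta\,m^{-c}\le\eta\beta/2 .$$
Now apply (6) to the matrices $Z'_{j,r}$, with $\nu=R\beta$ and accuracy $\eta/2$. The failure probability is at most $2m\exp(-\eta^2R\beta/(12B))$, which is below any prescribed inverse power of $m$ when $C$ is large. Adding the two errors proves (ii). ∎

### A.4 Proofs for DECAF

**Range of the levels.** Let $\{e,e'\}$ be a wedge and $b=\mathbf 1_e-\mathbf 1_{e'}$. Since $K\succeq\mathcal L\succeq bb^\top$, we have $\rho(e,e')\le1$. By the Cauchy–Schwarz inequality and (3),
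$$1=(b^\top\mathbf 1_e)^2\le\rho(e,e')\,K_{ee}\le6\rho(e,e')\,(|\mathcal W_e|+\mu).$$
Together with (4), this shows that the level $j$ of the wedge satisfies
$$2^{-j-1}<\rho(e,e')\le2^{1-j},\qquad1\le2^j\le12(|\mathcal W_e|+\mu)\le36m.\tag{7}$$

**Proof of Lemma 4.** Let $k=2^j$. Step 1 follows [10]. Step 3 uses sketches with summed hashes and multiplied signs, as in [17].

*Step 1: each triple of $T_j$ is large in some test vector.* Partition $\mathbb R^q$ by a uniformly shifted grid of side $2\sqrt{q/k}$. In each occupied cell choose one tie $o$, and record the pair $(e,o)$ for every tie $e$ whose point lies in that cell. Repeat with $O(\ell)$ independent shifts. This records $O(m\ell)$ pairs, independently of $S$.

For a recorded pair, define a *test vector*, which we never store, by
$$y^{e,o}_t=b_t^\top K^{-1}(\mathbf 1_e-\mathbf 1_o)\qquad(t\in V^3).$$
A cell has squared diameter $4q^2/k$, so $\rho(e,o)\le8q^2/k$ by (4). Lemma 1 and $\mathcal L\preceq K$ then give
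$$\|y^{e,o}\|^2\le6\rho(e,o)\le48q^2/k.\tag{8}$$

Let $t\in T_j$, with $b_t=\mathbf 1_e-\mathbf 1_{e'}$. Since $\|\phi(e)-\phi(e')\|_1\le\sqrt{q/k}$, one grid separates $e$ from $e'$ with probability at most $1/2$. Thus w.h.p., for every such $t$, some tie $o$ is recorded with both $e$ and $e'$. By (7),
$$y^{e,o}_t-y^{e',o}_t=\rho(e,e')>1/(2k).$$
Hence every $t\in T_j$ has a test vector $y$ with $|y_t|>1/(4k)$.

*Step 2: sampling leaves little noise.* For a test vector $y$, apply Lemma 3(i) to the scalars $Y_t=\min\{k^2y_t^2,1\}$. By (8), its hypotheses hold with $\beta=48q^2k$. So there is an integer $N=O(\ell^5)$ such that, w.h.p., every test vector satisfies
$$\sum_{t\in S}\min\{k^2y_t^2,1\}\le N.\tag{9}$$
From now on, fix the grids and $S$, and assume the conclusions of Steps 1 and 2.

*Step 3: decoding.* Encode each node by $\ell$ bits, and hence each triple by $3\ell$ bits. Let $P=1202\,\ell N$. A *trial* draws independent uniform functions $g_1,g_2,g_3:V\to\mathbb Z_P$ and $s_1,s_2,s_3:V\to\{\pm1\}$. For $t=(u,v,z)$, write
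$$g(t)=g_1(u)+g_2(v)+g_3(z),\qquad s(t)=s_1(u)s_2(v)s_3(z).$$
For $a\in\mathbb Z_P$, a bit position $i$ and $c\in\{0,1\}$, let $S(a,i,c)$ consist of the triples $t\in S$ that have $g(t)=a$ and whose $i$-th bit is $c$. Compute
$$\psi_{a,i,c}=\sum_{t\in S(a,i,c)}s(t)\,b_t .$$
Lemma 2 applies with $\mathbb H=\mathbb Z_k\times\mathbb Z_P$. The bit condition concerns a single node of the triple, so it is absorbed into one of $f_1,f_2,f_3$.

Solve for $K^{-1}\psi_{a,i,c}$ with entrywise error at most $1/(200k)$. For a recorded pair $(e,o)$, the difference of two entries then gives the *measurement*
$$(\mathbf 1_e-\mathbf 1_o)^\top K^{-1}\psi_{a,i,c}=\sum_{t\in S(a,i,c)}s(t)\,y^{e,o}_t\tag{10}$$
within $1/(100k)$.

For each recorded pair and each $a$, form the string whose $i$-th bit is the value $c$ with the larger absolute measurement. Output it if it encodes a triple of $S\cap T_j$. This check takes polylogarithmic time, so no incorrect triple is ever output. A trial uses $6\ell P$ sketches and linear solves, and takes time $\widetilde O(m)$.

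*Step 4: every sampled triple is found.* Fix $t\in S\cap T_j$ and a test vector with $|y_t|>1/(4k)$, and consider $a=g(t)$. Every triple $t'\ne t$ satisfies $g(t')=g(t)$ with probability $1/P$. The signs of distinct triples are uncorrelated and independent of $g$.

Call $t'\in S\setminus\{t\}$ *large* if $|y_{t'}|>1/k$, and *small* otherwise. By (9) there are at most $N$ large triples. The probability that one of them has $g(t')=a$ is thus at most $N/P$.

For each $(i,c)$, the contribution of the small triples to (10) has second moment at most $N/(Pk^2)$, again by (9). It therefore exceeds $1/(10k)$ in absolute value with probability at most $100N/P$.

There are $6\ell$ pairs $(i,c)$. With probability at least $1-601\ell N/P=1/2$, none of these bad events occurs. In that case, at every position $i$, the computed measurement has absolute value above $0.14/k$ for the correct bit of $t$, and at most $0.11/k$ for the other bit. The trial then outputs $t$. After $O(\ell)$ independent trials, all triples of $S\cap T_j$ have been output w.h.p., and we remove duplicates. ∎

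**Proof of Theorem 3.1.** If $\varepsilon<1/m$, listing all wedges takes time $\widetilde O(m^2)$ and meets every claim. Assume $\varepsilon\ge1/m$. We use polynomially many high-probability events, so we may assume that all of them hold.

*One call to Refine.* Condition on a $\mu$-guide $K$ and on $\phi$. By Lemma 4, the weight of a wedge is $\frac16\sum_tw_t$, summed over its six triples, with $w_t$ as in Lemma 3(ii). Apply that lemma to
$$Y_t=\tfrac16K^{-1/2}b_tb_t^\top K^{-1/2}.$$
These matrices sum to $K^{-1/2}\mathcal LK^{-1/2}\preceq I$. For $t\in T_j$, (7) gives $2^j\|Y_t\|\le1/3$. We may therefore take $\beta=1$, and (3) yields
$$|x^\top(\widetilde{\mathcal L}-\mathcal L)x|\le\eta\,x^\top Kx\le6\eta\,x^\top(\mathcal L+\mu I)x\qquad\text{for all }x.\tag{11}$$
The call takes time $\widetilde O(m/\eta^2)$.

To bound its size, apply Lemma 3(ii) to the scalars $Y_t=2^{-j}$ for $t\in T_j$. By (7) and Lemma 1, their sum is at most $12\operatorname{tr}(K^{-1}\mathcal L)\le12m$. With $\beta=12m$ we obtain $\sum_{j,r}|S_{j,r}\cap T_j|\le24mR$. All nonzero wedge weights lie in $[1/(6R),\,36m]$.

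*The loop.* Since $\mathcal L\preceq2mI$, the initial matrix is a $2m$-guide. For $\eta=1/12$, (11) gives
$$\mathcal L+\mu I\preceq2(\widetilde{\mathcal L}+\mu I)\preceq3(\mathcal L+\mu I)\preceq6\big(\mathcal L+\tfrac\mu2I\big).$$
Thus the updated matrix is a $(\mu/2)$-guide. There are $O(\ell)$ iterations, each taking time $\widetilde O(m)$.

*Claim (i).* In the last call, $\mu\le m^{-2}$ and $\eta=\varepsilon/12$. Every nonzero eigenvalue of $\mathcal L$ is at least $m^{-2}$. Indeed, a corresponding unit eigenvector supported on one component has an entry of absolute value at least $m^{-1/2}$ and an entry of the opposite sign. A path with fewer than $m$ edges joins them, and Cauchy–Schwarz along this path gives the bound.

For $x\perp\ker\mathcal L$, the right side of (11) is therefore at most $\varepsilon\,x^\top\mathcal Lx$. The output is a weighted subgraph of $\Gamma$, so $\ker\mathcal L\subseteq\ker\widetilde{\mathcal L}$, and the bound extends to all $x$.

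*Claim (ii).* Fix $e$. If $\mathcal W_e$ is empty, both pressures are zero. Otherwise, let $Y_t=p_{e'}/6$ when $t$ spans a wedge $\{e,e'\}$, and $Y_t=0$ for all other triples. Then
$$\sum_tY_t=(Mp)_e\le|\mathcal W_e|,\qquad\sum_tw_tY_t=(\widetilde Mp)_e .$$
By (7), $2^jY_t\le2(|\mathcal W_e|+\mu)\le4|\mathcal W_e|$ for $t\in T_j$. Lemma 3(ii), with $\beta=4|\mathcal W_e|$, bounds the error by $\varepsilon|\mathcal W_e|/3$. A union bound over $e$ completes the proof. ∎

### A.5 Proofs for the connection with ESPRESSO

**Proof of Corollary 3.1.1.** Cuts are values of the Laplacian quadratic form at indicator vectors. The claim on eigenvalues follows from the Courant–Fischer theorem. For minimum cuts, run DECAF with accuracy $\varepsilon/3$. Then apply to each component Karger's algorithm [11], which w.h.p. finds a minimum cut of a weighted graph in near-linear time.

The diagonal entries in Theorem 3.1(i) give $|\widetilde D_{ee}-D_{ee}|\le\varepsilon D_{ee}$. Moreover, $\widetilde M-M=(\widetilde D-D)-(\widetilde{\mathcal L}-\mathcal L)$ and $\mathcal L\preceq2D$. Hence $|p^\top(\widetilde M-M)p|\le3\varepsilon\,p^\top Dp$, which gives the last claim. ∎

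**Proof of Theorem 3.2.** Run DECAF with accuracy $\eta=\varepsilon\delta/8$, and define
$$\Phi(p)_e=\sigma\big((\alpha-\lambda(\widetilde Mp)_e)/\gamma\big).$$
The function $\sigma$ is $\frac14$-Lipschitz. The matrix $\widetilde M$ is nonnegative, with row sums at most $(1+\eta)W_{\max}$. So $\Phi$ is Lipschitz in the maximum norm with constant at most
$$\frac{1+\eta}{1+\delta}\le1-\frac\delta4 .$$
The vector $p^*$ does not depend on the random choices. By Theorem 3.1(ii) and (1), w.h.p.
$$\|\Phi(p^*)-p^*\|_\infty\le\frac{\lambda\eta W_{\max}}{4\gamma}\le\eta .$$
Start from $p^0=\frac12\mathbf 1$ and iterate $p^{i+1}=\Phi(p^i)$. Then
$$\|p^{i+1}-p^*\|_\infty\le(1-\delta/4)\|p^i-p^*\|_\infty+\eta,$$
so $\|p^i-p^*\|_\infty\le(1-\delta/4)^i+\varepsilon/2$. Thus $O(\delta^{-1}\log(2/\varepsilon))$ iterations suffice, and each takes time $\widetilde O(m/\eta^2)$. ∎

### A.6 Proof for the connection with triangle detection

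We use the decomposition of $M$ into a line-graph part and a triangle part from [16]:
$$M=X^\top X-2I-\Delta.\tag{12}$$
Here $X$ is the unsigned node–tie incidence matrix, and $\Delta$ is the 0/1 matrix marking pairs of distinct ties in a common triangle. In particular, $\xi_-\le2$ for every triangle-free network.

**Proof of Theorem 3.3(i).** Attach a pendant node to every node of the input graph. Replace each node by $k=5c$ nonadjacent copies, and each edge by a complete bipartite graph. The result has $O(c^2m)$ ties. If the input is triangle-free, so is the result, and $\xi_-\le2$.

Suppose instead that $uvz$ is a triangle, and fix one copy of $u$. Let $E_1,E_2,E_3$ be its ties to the copies of $v$, of $z$, and of the pendant neighbor of $u$. In $\Gamma$, each $E_i$ is a clique of size $k$. The set $E_3$ is completely joined to $E_1\cup E_2$, and there are no edges between $E_1$ and $E_2$.

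The vector equal to $1$ on $E_1\cup E_2$ and to $-\sqrt2$ on $E_3$ is an eigenvector of this induced subgraph, with eigenvalue $(1-\sqrt2)k-1$. By interlacing, $\xi_-\ge1+(\sqrt2-1)k>2c$. ∎

**Proof of Theorem 3.3(ii).** *Isolating a triangle.* We use isolation in the style of [24]. Split the nodes at random into $V_1,V_2,V_3$ and delete the edges inside the parts. A given triangle survives with probability $2/9$.

Subsample $V_1$ at each rate $2^{-i}$, for $1\le i\le\lceil\log_2n\rceil+1$. In each resulting graph subsample $V_2$ in the same way, and then $V_3$. If $s\ge1$ nodes of a part lie in triangles, a rate in $(\frac1{4s},\frac1{2s}]$ keeps exactly one of them with probability at least $1/8$.

We obtain $O(\log^3n)$ tripartite subgraphs. If the input has a triangle, then with constant probability one of them has exactly one triangle.

*Making the graph regular.* Let $G_0$ be one of these subgraphs, and write $d_v\le d$ for its degrees. Pad each part with isolated nodes to size at least $4d$, and take two copies of the result. Join the two copies of each $V_i$ by a bipartite graph in which both copies of $v$ have degree $2d-d_v$.

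By the Gale–Ryser theorem [19], a nonincreasing sequence $(a_i)$ can be realized on both sides iff $\sum_{i\le j}a_i\le\sum_i\min\{a_i,j\}$ for all $j$. Here $d\le a_i\le2d$. The condition is immediate for $j\ge2d$. For $j<2d$, its right side is at least $4d\cdot j/2=2dj$, which bounds its left side. The standard greedy construction takes time $\widetilde O(nd)$.

The resulting graph $G_1$ is $2d$-regular. No triangle uses a new edge, because the new neighbors of a node lie in a single independent part.

Finally, let $G$ consist of two copies of $G_1$, with each node $v$ joined to its counterpart $v'$. This network is $(2d+1)$-regular and has $O(nd)$ ties. Its triangles are four copies of those of $G_0$. Set $\lambda=1$, $\gamma=2$ and $\alpha=2d$.

*The gap.* Suppose that $G_0$ has at most one triangle. The triangles of $G$ are then disjoint, so $\|\Delta\|\le2$. By (12), $\xi_-\le4$, and hence $\gamma\ge2\gamma_c$.

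Let $\chi_e$ count the triangles containing $e$, so that $M\mathbf 1=4d\,\mathbf 1-2\chi$. Write $p^*=\frac12\mathbf 1+x$. Equation (1) becomes
$$\chi_e=2\log\frac{1+2x_e}{1-2x_e}+(Mx)_e\qquad(e\in E).\tag{13}$$
If there is no triangle, its unique solution is $x=0$.

Otherwise, let $uv$ lie in a triangle of $G_1$, and set
$$y=\mathbf 1_{uv}+\mathbf 1_{u'v'}-\mathbf 1_{uu'}-\mathbf 1_{vv'}.$$
Then $y^\top\chi=2$ and $Xy=0$. By (12), $My=-2y-\Delta y$, so $\|My\|_1\le12$. If $\|x\|_\infty\le1/30$, the inner product of (13) with $y$ gives
$$2\le8\log\tfrac87+\tfrac{12}{30}<2,$$
a contradiction. Thus $\|x\|_\infty>1/30$.

*The reduction.* Run the assumed algorithm on each constructed network, stopping it at its time bound. Repeat it $O(\log n)$ times per network. Report a triangle if, for some network, most runs return a vector with a coordinate farther than $1/50$ from $1/2$.

If the input is triangle-free, every constructed network satisfies the promise and has $p^*=\frac12\mathbf 1$, so w.h.p. nothing is reported. If the input has a triangle, isolation succeeds with constant probability, and the gap above then produces a report w.h.p. Networks that violate the promise arise only from inputs with a triangle, where a report is correct. A constant number of independent repetitions gives bounded error within the stated time. ∎
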